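# A Short Proof of the DySTop Convergence Bound for Asynchronous Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** DySTop, due to Shi et al., is a mechanism for asynchronous decentralized federated learning. Its main theorem bounds the optimality gap after $T$ rounds in terms of the maximum staleness $\tau$, the activating frequencies and the data distribution. The original proof uses a matrix-valued delayed recursion and ends with an approximation for large $T$. We replace both by a one-line scalar induction. It gives a bound for every $T$, with a bounded residual and with no loss from the activating frequencies. The printed inequality follows, with unchanged constants, once $T$ exceeds $\tau$ by an explicit logarithmic term. A counterexample shows that the printed inequality is false without such a condition.

## I. Introduction

In asynchronous decentralized federated learning (ADFL), workers exchange models directly and do not wait for one another. A worker may therefore aggregate models that were trained many rounds earlier. Shi et al. [1] quantify the cost of this staleness for their mechanism DySTop. Their Theorem 1, restated as (★) in Section III, guides the design of their scheduling algorithms.

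Three features make its proof hard to check.

- **Matrix Recursion:** Staleness is handled by an auxiliary lemma on several sequences of matrices and products of their inverses.
- **Change of Variable:** The recursion concerns the aggregated models, while the theorem concerns the trained models. The two are treated as approximately equal for large $T$, with no error estimate or threshold.
- **Diagonal Residual:** The residual evolves by diagonal matrices, although errors pass from worker to worker.

Our proof follows the trained models directly. Each of them is one gradient step from a convex combination of models held at most $1+\tau$ rounds earlier. After the accumulated error is subtracted, the combination cannot increase the largest optimality gap, and the step contracts it. Table I compares the two analyses.

**Table I. Comparison of the two analyses.**

| | Shi et al. [1] | This paper |
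|---|---|---|
| Treatment of staleness | Matrix lemma | One-line induction |
| Passage to the weighted model | Approximation and convexity | Convexity |
| Exponent of the contraction factor | $\psi_iT/(1+\tau)$, with $\psi_i\le1$ | $T/(1+\tau)$ |
| Residual | Exponential in $T$ as printed | Bounded |
| Range of $T$ | Large, unspecified | All $T$ |

The contributions are the following.

- We give a short, self-contained proof of a convergence bound for every $T$. From it we deduce (★) for all $T\ge T_0$, where $T_0$ makes the large-$T$ condition of [1] explicit.
- We show that (★) is false if read as a statement about all $T$, and that $T_0-\tau$ has the right order in the number of workers. We also give a corrected version of the same form that holds for all $T$.
- We state as an assumption a noise condition that [1] uses without listing, and show that it cannot be dropped.

Section II discusses earlier work and Section III sets up the problem. Section IV contains the proof, Section V the counterexamples, and Section VI the conclusion.

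## II. Related Works

### A. Asynchronous Iterations

Bounding the worst error over all processors is the classical maximum-norm method for asynchronous iterations; see Bertsekas and Tsitsiklis [2]. Feyzmahdavian, Aytekin and Johansson [3] derive rates with exponent $1/(1+\tau)$ from a scalar delayed inequality (see also [4, Lemma 3.1]). Air-FedGA [5, Lemma 1] uses such an inequality for federated learning with a server. The idea of our induction comes from this line of work, and we do not claim it as new.

Closest in method, Wu et al. [6] analyze asynchronous decentralized gradient descent in a block-maximum norm. However, they use exact gradients on a fixed undirected graph and measure the distance to a fixed point of the synchronous iteration. DySTop has stochastic gradients and changing directed graphs. We work with expected values of the global loss, so no fixed point is needed.

### B. Analysis of Local Updating

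The one-step estimate in our Lemma 1 is that of [1, Lemma 1], which we reprove in condensed form. Its bound on the stochastic gradient comes from Johnson and Zhang [7] and Nguyen et al. [8]. Our simplification concerns everything after this estimate.

## III. System Overview and Problem Formulation

### A. Preliminary for ADFL

There are $N$ workers. Worker $i$ holds a fraction $\alpha_i>0$ of a finite dataset. Its loss is $F_i(\mathbf w)=\mathbb E f(\mathbf w;\zeta)$, where $\zeta$ is a random mini-batch of its data and $f$ is differentiable in $\mathbf w$. The global loss is $F=\sum_i\alpha_iF_i$, with minimum $F^*$. For a random model $\mathbf x$ and the common initial model $\mathbf w_0$, write
$$
G(\mathbf x)=\mathbb E[F(\mathbf x)]-F^*,\qquad G_0=F(\mathbf w_0)-F^*.
$$

### B. System Overview of DySTop

In round $t$, a coordinator selects an active set $\mathcal A_t$ and in-neighbor sets $\mathcal N_t^i\ni i$. The aggregation weights are $\sigma_t^{i,j}=\alpha_j/\sum_{k\in\mathcal N_t^i}\alpha_k$ for $j\in\mathcal N_t^i$, and zero otherwise. Thus $\sum_j\sigma_t^{i,j}=1$ and $\sigma_t^{i,i}\ge\alpha_i$. Each $i\in\mathcal A_t$ draws a fresh independent mini-batch $\zeta_t^i$ and computes
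$$
\hat{\mathbf w}_t^i=\sum_j\sigma_t^{i,j}\mathbf w_t^j,\qquad
\mathbf w_{t+1}^i=\hat{\mathbf w}_t^i-\eta\nabla f(\hat{\mathbf w}_t^i;\zeta_t^i). \tag{1}
$$
An inactive worker keeps both models: $\hat{\mathbf w}_t^i=\hat{\mathbf w}_{t-1}^i$ and $\mathbf w_{t+1}^i=\mathbf w_t^i$. The weighted model is $\mathbf w_t=\sum_i\alpha_i\mathbf w_t^i$.

As in the analysis of [1], the schedule is arbitrary but fixed, and expectations are over the mini-batches. We also follow the indexing of that analysis, in which every worker first trains on $\mathbf w_0^i=\mathbf w_0$. We call this round $0$ and count all workers as active in it. Remark 1 covers the convention without this round.

For $t\ge1$, let $s$ be the last round before $t$ in which worker $i$ was active. Its staleness is $\tau_t^i=t-1-s$. Let $\tau$ be the maximum staleness during the run, written $\tau_{\max}$ in [1]. Then
$$
\mathbf w_t^i=\mathbf w_{s+1}^i,\qquad t-1-\tau\le s\le t-1. \tag{2}
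$$

### C. Problem Formulation

Let $\psi_iT$ be the number of rounds among $1,\dots,T$ in which worker $i$ is active, and let $\mathbf A=[\alpha_1,\dots,\alpha_N]$. Theorem 1 of [1] asserts that
$$
G(\mathbf w_T)\le\sum_i\alpha_i\,\rho^{\frac{\psi_iT}{1+\tau}}\,G_0+\mathbf A\sum_{t=0}^T\boldsymbol\Delta_t, \tag{★}
$$
where
$$
\boldsymbol\Delta_0=\mathbf 0,\qquad
\boldsymbol\Delta_t=\mathbf W_t\sum_{\ell=0}^{t-1}\boldsymbol\Delta_\ell+\mathbf Z_t\quad(t\ge1). \tag{3}
$$
The matrix $\mathbf W_t$ is diagonal, with $i$-th entry $\rho$ if $i\in\mathcal A_t$ and $1$ otherwise. The vector $\mathbf Z_t$ has $i$-th entry $\sum_j\sigma_t^{i,j}\delta_j$ if $i\in\mathcal A_t$ and $0$ otherwise. The constants $\rho$ and $\delta_i$ are given in (6).

## IV. Convergence Analysis

### A. Assumptions

The following hold for every worker $i$ and all $\mathbf x,\mathbf y$, with $0<\mu\le L$.

**Assumption 1 (Smoothness):** $F_i(\mathbf y)\le F_i(\mathbf x)+\langle\nabla F_i(\mathbf x),\mathbf y-\mathbf x\rangle+\frac L2\|\mathbf y-\mathbf x\|^2$.

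**Assumption 2 (Strong Convexity):** $F_i(\mathbf y)\ge F_i(\mathbf x)+\langle\nabla F_i(\mathbf x),\mathbf y-\mathbf x\rangle+\frac\mu2\|\mathbf y-\mathbf x\|^2$.

Both properties pass to $F$. Minimizing the second inequality over $\mathbf y$ gives
$$
\|\nabla H(\mathbf x)\|^2\ge2\mu\,\bigl(H(\mathbf x)-\min H\bigr)\qquad\text{for }H\in\{F,F_1,\dots,F_N\}. \tag{4}
$$

**Assumption 3 (Mini-batch Smoothness):** With $\mathbf w_i^*$ the minimizer of $F_i$ and $\zeta$ a mini-batch of worker $i$,
$$
\mathbb E\|\nabla f(\mathbf x;\zeta)-\nabla f(\mathbf w_i^*;\zeta)\|^2\le2L\,\bigl(F_i(\mathbf x)-F_i(\mathbf w_i^*)\bigr). \tag{5}
$$

The original proof uses (5) as its Eq. (17), citing [8]. It holds whenever each $f(\cdot;\zeta)$ is convex and $L$-smooth. Indeed, let $\phi$ be $f(\cdot;\zeta)$ minus its tangent plane at $\mathbf w_i^*$. Then $0\le\phi(\mathbf x-\nabla\phi(\mathbf x)/L)\le\phi(\mathbf x)-\|\nabla\phi(\mathbf x)\|^2/(2L)$, and taking expectations gives (5).

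### B. Analysis of Convergence Bounds

We use the two data-dependent quantities of [1].

**Definition 1 (Gradient Divergence):** $\xi_i$ is an upper bound on $\|\nabla F(\mathbf x)-\nabla F_i(\mathbf x)\|$ over all $\mathbf x$.

**Definition 2 (Local Gradient):** $g_i^*=\mathbb E\|\nabla f(\mathbf w_i^*;\zeta)\|^2$, for a mini-batch $\zeta$ of worker $i$.

As in [1], take $0<\eta<\mu/(2L^2)$ and set
$$
\rho=1-\mu\eta\in(\tfrac12,1),\qquad \delta_i=\tfrac\eta2\,\xi_i^2+L\eta^2g_i^*. \tag{6}
$$
These are the constants of [1, Eq. (21)]; the statement of Lemma 1 there misprints $\xi_i^2$ as $\xi_i$. Put $\delta_{\max}=\max_i\delta_i$ and $\alpha_{\min}=\min_i\alpha_i$.

#### 1) Convergence of One Update

**Lemma 1:** *If $i\in\mathcal A_s$, then*
$$
G(\mathbf w_{s+1}^i)\le\rho\sum_j\sigma_s^{i,j}G(\mathbf w_s^j)+\delta_i.
$$

*Proof.* Condition on the rounds before $s$. Put $\mathbf x=\hat{\mathbf w}_s^i$, $\mathbf g=\nabla f(\mathbf x;\zeta_s^i)$ and $\mathbf h=\mathbb E\mathbf g=\nabla F_i(\mathbf x)$. By $\|\mathbf a+\mathbf b\|^2\le2\|\mathbf a\|^2+2\|\mathbf b\|^2$, (5) and (4),
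$$
\mathbb E\|\mathbf g\|^2\le2g_i^*+4L\bigl(F_i(\mathbf x)-F_i(\mathbf w_i^*)\bigr)\le2g_i^*+\tfrac{2L}{\mu}\|\mathbf h\|^2.
$$
Since $F$ is $L$-smooth and $L^2\eta^2/\mu\le\eta/2$,
$$
\begin{aligned}
\mathbb EF(\mathbf x-\eta\mathbf g)
&\le F(\mathbf x)-\eta\langle\nabla F(\mathbf x),\mathbf h\rangle+\tfrac\eta2\|\mathbf h\|^2+L\eta^2g_i^*\\
&=F(\mathbf x)-\tfrac\eta2\|\nabla F(\mathbf x)\|^2+\tfrac\eta2\|\nabla F(\mathbf x)-\mathbf h\|^2+L\eta^2g_i^*\\
&\le F^*+\rho\,\bigl(F(\mathbf x)-F^*\bigr)+\delta_i,
\end{aligned}
$$
where the last step uses (4). Convexity gives $F(\mathbf x)\le\sum_j\sigma_s^{i,j}F(\mathbf w_s^j)$. Now take the full expectation. ∎

#### 2) Convergence Bound of DySTop

Let $r_t^i$ accumulate the errors in Lemma 1. That is, $r_0^i=0$ and
$$
r_{t+1}^i=\begin{cases}\rho\sum_j\sigma_t^{i,j}r_t^j+\delta_i,& i\in\mathcal A_t,\\ r_t^i,&\text{otherwise.}\end{cases} \tag{7}
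$$

**Theorem 1:** *Under Assumptions 1–3, the following hold.*

*(a) For every $T\ge0$,*
$$
G(\mathbf w_T)\le\rho^{\frac T{1+\tau}}G_0+\sum_i\alpha_ir_T^i\le\rho^{\frac T{1+\tau}}G_0+\frac{\delta_{\max}}{\mu\eta}.
$$

*(b) Inequality (★) holds for every*
$$
T\ge T_0:=1+\tau+\log_{1+\rho}\frac1{\mu\eta\,\alpha_{\min}^2}.
$$

*Proof.* (a) We show by strong induction on $t\le T$ that, for all $i$,
$$
G(\mathbf w_t^i)-r_t^i\le\rho^{\frac t{1+\tau}}G_0. \tag{8}
$$
Equality holds at $t=0$. For $t\ge1$, take $s$ as in (2), so that also $r_t^i=r_{s+1}^i$. Subtracting (7) from Lemma 1 gives
$$
G(\mathbf w_t^i)-r_t^i\le\rho\sum_j\sigma_s^{i,j}\bigl(G(\mathbf w_s^j)-r_s^j\bigr)\le\rho^{1+\frac s{1+\tau}}G_0\le\rho^{\frac t{1+\tau}}G_0.
$$
This proves (8). The first inequality of (a) follows from $G(\mathbf w_T)\le\sum_i\alpha_iG(\mathbf w_T^i)$. For the second, the constant $C=\delta_{\max}/(\mu\eta)$ satisfies $\rho C+\delta_{\max}=C$, so (7) preserves the bound $r_t^i\le C$.

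(b) Since $\psi_i\le1$, the first term of (★) is at least $\rho^{T/(1+\tau)}G_0$. Its second term is $b_T$, where $b_t=\mathbf A\sum_{\ell\le t}\boldsymbol\Delta_\ell$. By (a), it suffices to show $b_T\ge C$.

All entries in (3) are nonnegative, so $b_t\ge(1+\rho)b_{t-1}+\mathbf A\mathbf Z_t$. Apply (2) at $t=\tau+2\le T$ to a worker $k$ with $\delta_k=\delta_{\max}$. This worker is active in some round $s\in[1,\tau+1]$, and there $\mathbf A\mathbf Z_s\ge\alpha_k\sigma_s^{k,k}\delta_k\ge\alpha_{\min}^2\delta_{\max}$. Hence
$$
b_T\ge(1+\rho)^{T-1-\tau}\alpha_{\min}^2\delta_{\max}\ge C. \qquad ∎
$$

### C. Discussions

The proof is now complete, and it depends on nothing below. The threshold is small. With $100$ equally weighted workers, $\tau=2$ and $\mu\eta=10^{-4}$, we have $T_0<30$. If $\delta_{\max}=0$, part (a) gives (★) for every $T$.

When $\delta_{\max}>0$, the proof of (b) shows that the printed residual grows exponentially in $T$. Part (a) is therefore the statement to use in practice. Since $\rho\le e^{-\mu\eta}$, it has the following consequence.

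**Corollary 1:** *Let $0<\epsilon<G_0$. If $T\ge\frac{1+\tau}{\mu\eta}\ln\frac{G_0}{\epsilon}$, then*
$$
G(\mathbf w_T)\le\epsilon+\max_i\Bigl(\frac{\xi_i^2}{2\mu}+\frac{L\eta g_i^*}{\mu}\Bigr).
$$

This confirms the conclusions of [1] that lower staleness and less heterogeneous data improve the bound. The activating frequencies are not needed once $\tau$ is known. For example, if the workers are activated one at a time in cyclic order and $N$ divides $T$, the exponent of $\rho$ improves from $T/N^2$ in (★) to $T/N$.

The form of (★) can also be kept for all $T$. Let $\mathbf M_t$ be the matrix whose $i$-th row is $(\rho\sigma_t^{i,j})_j$ if $i\in\mathcal A_t$, and the $i$-th row of the identity $\mathbf I$ otherwise. The matrix $\mathbf W_t$ records only its row sums. Let $\hat{\mathbf w}_T=\sum_i\alpha_i\hat{\mathbf w}_T^i$ be the weighted aggregated model, which [1] identifies with $\mathbf w_T$.

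**Corollary 2:** *If $\mathbf W_t$ in (3) is replaced by $\mathbf M_t-\mathbf I$, then (★) holds for $\hat{\mathbf w}_T$ and every $T\ge1$.*

*Proof.* Put $u_t^i=(r_{t+1}^i-\delta_i)/\rho$. By (7), $\mathbf u_0=\mathbf 0$ and $\mathbf u_t=\mathbf M_t\mathbf u_{t-1}+\mathbf Z_t$, so $\mathbf u_T=\sum_{t\le T}\boldsymbol\Delta_t$. Let $s\le T$ be the last round in which worker $i$ is active. Then $s\ge\psi_iT$ and $u_T^i=\sum_j\sigma_s^{i,j}r_s^j$. Convexity and (8) give
$$
G(\hat{\mathbf w}_T^i)\le\sum_j\sigma_s^{i,j}G(\mathbf w_s^j)\le\rho^{\frac{\psi_iT}{1+\tau}}G_0+u_T^i.
$$
Average over $i$ with weights $\alpha_i$ and use convexity again. ∎

**Remark 1:** Suppose instead that round $0$ involves no training, so that $\mathbf w_1^i=\mathbf w_0$ and the model after $T$ rounds is $\mathbf w_{T+1}$. An untrained model can be held only in rounds $t\le1+\tau$. The same induction therefore gives $G(\mathbf w_t^i)\le\rho^{t/(1+\tau)-1}G_0+C$ for $1\le t\le T$. If $T\ge T_0$, each worker has a last active round $s\in[1,T]$, and $s\ge\psi_iT$. Lemma 1 then gives $G(\mathbf w_{T+1}^i)\le\rho^{\psi_iT/(1+\tau)}G_0+C$. Since $b_T\ge C$, (★) holds in this convention too.

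## V. Counterexamples

This section shows that neither Assumption 3 nor the condition on $T$ can be removed from Theorem 1(b). Both examples have a scalar model, mini-batches of size one, $L=\mu=1$ and $\eta=1/4$, so that $\rho=3/4$.

### A. The Impact of Mini-batch Smoothness

Take one worker, always active, with $w_0\ne0$ and $f(w;\zeta)=\zeta w^2/2$. Let $\zeta=16$ with probability $1/16$, and $\zeta=0$ otherwise. Then $F(w)=w^2/2$ satisfies Assumptions 1 and 2, and $\delta_1=0$. Thus (★) claims $G(w_T)\le(3/4)^TG_0$. However, $w_{t+1}=(1-\zeta_t/4)w_t$ and $\mathbb E(1-\zeta/4)^2=3/2$, so $G(w_T)=(3/2)^TG_0$.

### B. The Impact of the Number of Rounds

Lemma 2 of [1] suggests that $\mathbf W_t-\mathbf I$ may have been intended in (3). The next example covers that reading as well.

**Proposition 1:** *For all integers $\tau\ge0$ and $N\ge2^{13}$, there is an instance satisfying Assumptions 1–3, with maximum staleness $\tau$ and a fixed strongly connected topology, such that:*

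1. *(★) fails whenever $\tau+4\le T\le\tau+\log_2N-9$;*
2. *with $\mathbf W_t-\mathbf I$ in place of $\mathbf W_t$, (★) fails for every $T\ge\tau+4$.*

*Proof.* Let $f(w;\zeta)=(w-\zeta)^2/2$ and $w_0=0$. Worker $1$ holds the samples $-1$ and $1$, and every other worker holds two zeros. Then $\alpha_i=1/N$, $F(w)-F^*=w^2/2$ and $G_0=0$. We may take all $\xi_i=0$, so $\delta_1=\eta^2$ and $\delta_i=0$ for $i\ge2$. Use the in-neighbor sets
$$
\mathcal N^1=\{1,\dots,N\},\qquad\mathcal N^2=\{1,2\},\qquad\mathcal N^i=\{2,i\}\quad(i\ge3).
$$
Workers $1$ and $2$ are inactive in rounds $1,\dots,\tau$. Apart from this, all workers are always active.

The update (1) reads $w_{t+1}^i=\rho\hat w_t^i+\eta\zeta_t^i$. Every model is thus a linear combination, with fixed nonnegative coefficients, of the independent signs drawn by worker $1$.

Let $T\ge\tau+4$. The sign $\zeta_{T-3}^1$ has coefficient $\eta$ in $w_{T-2}^1$, coefficient $\rho\eta/2$ in $w_{T-1}^2$, and coefficient $\rho^2\eta/4$ in $w_T^i$ for each $i\ge3$. Its coefficient in $w_T$ is at least $\rho^2\eta/8$, so
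$$
G(w_T)\ge\tfrac12\bigl(\rho^2\eta/8\bigr)^2>2^{-9}\eta^2. \tag{9}
$$

The right side of (★) is $b_T=\mathbf A\sum_{t\le T}\boldsymbol\Delta_t$. Here $\mathbf Z_t=\mathbf 0$ for $1\le t\le\tau$. For $t>\tau$ we have $\mathbf W_t=\rho\mathbf I$ and
$$
\mathbf A\mathbf Z_t=\tfrac1N\bigl(\tfrac1N+\tfrac12\bigr)\eta^2\le\eta^2/N.
$$
In case 1, $b_t\le2b_{t-1}+\eta^2/N$, so $b_T\le2^{T-\tau}\eta^2/N\le2^{-9}\eta^2$. In case 2, $b_t\le\rho b_{t-1}+\eta^2/N$, so $b_T\le4\eta^2/N\le2^{-9}\eta^2$. By (9), the inequality fails in both cases. ∎

The argument does not use round $0$. Following $\zeta_{T-2}^1$ instead gives (9) for $\hat w_T$ and for $w_{T+1}$, so the failure does not depend on the indexing. Its cause is that worker $2$ relays the noise of worker $1$ to the whole network, which a diagonal recursion does not record.

In this example $T_0-\tau=1+\log_{7/4}(4N^2)$. The logarithmic dependence of $T_0-\tau$ on $N$ is therefore optimal up to a constant factor.

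## VI. Conclusion

The convergence of DySTop follows from one descent estimate and a one-line induction on the trained local models. The resulting bound holds in every round and has a bounded residual. It implies the printed bound of [1] beyond an explicit threshold, and the printed bound can fail without such a threshold.
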